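# SUPERFLUOUS SPARES IN THE RENEWAL DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the renewal decision problem of Derman, Lieberman and Ross, spares are bought one at a time from a catalog in order to cover a mission of given length at least expected cost. Call a new category of spares *superfluous* if it lowers this cost for no mission length. We ask whether such a category can always be *imitated*. An imitation is a single rule, independent of the mission length, that strings together old spares into a life stochastically at least as long as that of the new spare, at no greater expected cost.

For arbitrary life distributions, a category can be imitated exactly when it stays superfluous however the catalog is enlarged. Our main result is that if the old categories have decreasing failure rates and the new one has an increasing failure rate, then being superfluous is already enough. Among new lives with finite mean, increasing failure rate is necessary for this to hold for all exponential catalogs. For an arbitrary catalog, imitating a superfluous new-better-than-used category costs at most twice its price, and the factor two is best possible. For exponential lives we find the cost of a cheapest imitation and show that it may involve any number of categories.

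## 0. Statement of Problem

A catalog $S$ lists finitely many categories of spares, each in unlimited supply. A spare of category $i$ has price $C_i>0$ and a life $X_i$ with distribution $F_i$ on $(0,\infty)$. Lives are independent. Write $\bar F=1-F$ and $c=\min_i C_i$. The least expected cost $V(t)$ of covering a mission of length $t$ is finite and nondecreasing, vanishes for $t\le 0$, and satisfies

$$V(t)=\min_i\{C_i+EV(t-X_i)\},\qquad t>0. \tag{1}$$

It is optimal always to choose a minimizing category (see [9]).

A *newcomer* is a further category, with price $C$ and life $X$ distributed as $F$. It is *superfluous for $S$* if adding it to $S$ leaves $V(t)$ unchanged for every $t$.

There is an obvious way in which this can happen. By a *rule* we mean a procedure that uses spares from $S$ one after another and may quit at any failure. Its decisions may depend on the past and on independent randomization. Let $M$ be the number of spares it buys and $T$ their total life. Its *cost*, assumed finite, is the expected total price. The rule *imitates* $F$ if $P\{T>x\}\ge \bar F(x)$ for all $x$. A newcomer that can be imitated at cost at most $C$ is superfluous.

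The problem is whether this is the only way. A superfluous newcomer may be avoided differently for each $t$, whereas an imitation must work without knowing $t$. Put

$$p(F)=\sup_t\,[V(t)-EV(t-X)],\qquad q(F)=\inf\{\text{cost of a rule imitating }F\},$$

with $\inf\emptyset=\infty$. We shall see that the newcomer is superfluous exactly when $C\ge p(F)$. The question is therefore whether $p(F)=q(F)$.

Derman, Lieberman and Ross [4] considered exponential lives with rates $\lambda_i$. They showed that a category is never used if another is cheaper and longer lived. They conjectured the same for $j$ when some $i$ has $C_i<C_j$ and $\lambda_iC_i<\lambda_jC_j$. They knew this for two and three categories; the difficulty was to exclude that further categories might bring $j$ back into use. Smith [8] proved the conjecture, and Assaf [1] gave an elimination condition for a class of phase-type lives. (Our account of these two papers rests on their abstracts.) Jiang and Zhao [5] gave an approximation scheme for $V$ with integer lives. For constant lives the model is an unbounded knapsack problem, and imitation corresponds to the known notion of collective dominance (see [3]). We know of no earlier treatment of the question for random lives.

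In Section 1 we show, for arbitrary lives, that $C\ge q(F)$ exactly when the newcomer is superfluous for every catalog containing $S$. In Section 2 we prove that $p(F)=q(F)$ when every $F_i$ has decreasing and $F$ has increasing failure rate. Section 3 examines what happens without these assumptions. Section 4 treats exponential lives explicitly. Section 5 gives consequences for finite supplies, discounting and random termination.

## 1. Arbitrary Life Distributions

Let $U$ be a nondecreasing real function that vanishes on $(-\infty,0]$. Write

$$\Delta_FU(t)=U(t)-EU(t-X),\qquad \Delta_i=\Delta_{F_i}.$$

Call $U$ *admissible* for $S$ if $\Delta_iU(t)\le C_i$ for all $i$ and $t$. By (1), $V$ is admissible.

**Proposition 1:**

(i) If $U$ is admissible, then $U\le V$ and $\Delta_FU(t)\le q(F)$ for all $t$. In particular $p(F)\le q(F)$.

(ii) Let $\gamma>0$ and $0\le h<b$. If for each $t\in(h,b]$ some $i$ has $\Delta_iU(t)\ge\gamma C_i$, then $U(t)\ge\gamma V(t-h)$ for all $t\le b$.

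(iii) The newcomer is superfluous if and only if $C\ge p(F)$.

Proof: For a given rule let $I_k$ be the category of the $k$th spare and $T_k$ the total life of the first $k$ spares. Telescoping and conditioning give

$$U(t)-EU(t-T)=E\sum_{k=1}^M\Delta_{I_k}U(t-T_{k-1}). \tag{2}$$

If $U$ is admissible, the right side is at most the cost of the rule. The left side equals $U(t)$ for an optimal policy for $t$, and is at least $\Delta_FU(t)$ for an imitation. This proves (i).

For (ii), take $t\in(h,b]$ and apply (2) to the rule that chooses the indicated category at $t-T_{k-1}$ and quits once $T_k\ge t-h$. Its cost is at least $V(t-h)$.

Finally, $C\ge p(F)$ says that $V$ is admissible for the enlarged catalog. By (i) and (1), this holds exactly when $V$ is the optimal cost for that catalog. Q.E.D.

**Proposition 2:** Suppose that a sequence of rules has costs at most $z+o(1)$, and that for some nonnegative $h_j\to0$,

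$$\liminf_j P\{T^{(j)}+h_jM^{(j)}>x\}\ge\bar F(x),\qquad x\ge0.$$

Then some rule imitates $F$ at cost at most $z$. In particular, $q(F)$ is attained when it is finite.

Proof: Describe a rule by the law of its sequence $(I_k,L_k)_{k\ge1}$ of categories and lives, writing $(0,0)$ after it quits. Two properties characterize such laws. First, $I_k=0$ implies $I_{k+1}=0$. Second, given $I_k$ and the earlier pairs, $L_k$ has distribution $F_{I_k}$, where $F_0$ is the unit mass at $0$.

These laws form a tight family. Since $I_k$ takes finitely many values, both properties pass to weak limits. Hence a subsequence converges to a rule, whose cost is at most $z$ by Fatou's lemma.

Since $P\{M^{(j)}>k\}\le(z+o(1))/(ck)$, the variables $T^{(j)}+h_jM^{(j)}$ converge in law, along the subsequence, to the total life $T$ of the limiting rule. Thus $P\{T\ge x\}\ge\bar F(x)$ for all $x$. Right continuity of $\bar F$ gives $P\{T>x\}\ge\bar F(x)$. Q.E.D.

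We now approximate the imitation problem by a linear program. Fix $h>0$ and an integer $N\ge1$, and put $a_i(k)=\bar F_i(kh)$ and $f(k)=\bar F(kh)$. The indices $k,l$ run over $0,\dots,N$. The program is

$$\min_{m\ge0}\sum_{i,k}C_im_i(k)\quad\text{subject to}\quad K(l):=\sum_i\sum_{k\le l}m_i(k)a_i(l-k)\ge f(l)\ \text{ for all } l, \tag{3}$$

and its dual is

$$\max_{y\ge0}\sum_lf(l)y(l)\quad\text{subject to}\quad\sum_{l\ge k}a_i(l-k)y(l)\le C_i\ \text{ for all } i,k. \tag{4}$$

Both are feasible. Let $z(h,N)$ be their common value, and write $m(k)=\sum_im_i(k)$.

**Proposition 3:**

(i) Program (3) has an optimal solution in which $K(k)=f(k)$ whenever $m(k)>0$.

(ii) Some rule of cost $z(h,N)$ has $P\{T+hM>x\}\ge\bar F(x)$ for $0\le x<(N+1)h$.

(iii) Let $y$ be optimal in (4) and vanish beyond an index $s\le N$. Then

$$U(t)=\sum_{l\le s:\ (s-l)h<t}y(l)$$

is admissible, and $\Delta_FU(t)\to z(h,N)$ as $t\downarrow sh$. Moreover, for $0\le k\le s$ and $(s-k)h<t\le(s-k+1)h$,

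$$\sum_{l\ge k}a_i(l-k+1)y(l)\le\Delta_iU(t)\le\sum_{l\ge k}a_i(l-k)y(l). \tag{5}$$

Proof: (i) The optimal solutions form a compact set. Choose one that maximizes $\sum_k k\,m(k)$. Suppose $m_i(k)>0$ and $K(k)>f(k)$. If $k<N$, a small amount can be moved from $m_i(k)$ to $m_i(k+1)$; as $a_i$ is nonincreasing, this lowers no $K(l)$ with $l\ne k$. If $k=N$, a small amount can be deleted. Either change contradicts the choice of $m$.

(ii) For this solution $m(0)=1$. Put $d(0)=1$ and, for $l\ge1$,

$$d(l)=\sum_i\sum_{k<l}m_i(k)[a_i(l-1-k)-a_i(l-k)]=K(l-1)-K(l)+m(l).$$

If $m(l)>0$, then $K(l)=f(l)\le f(l-1)\le K(l-1)$. So $m(l)\le d(l)$ in all cases.

Keep a counter that starts at $0$ and advances by $\lceil L/h\rceil$ after a spare of life $L$. When it shows $l\le N$, buy category $i$ with probability $m_i(l)/d(l)$ and quit with the remaining probability. Quit also when it exceeds $N$.

By induction, the counter visits $l$ with probability $d(l)$, and category $i$ is bought there with probability $m_i(l)$. The cost is therefore $z(h,N)$, and the final reading exceeds $l$ with probability $K(l)\ge f(l)$. Since $h$ times the final reading is at most $T+hM$, taking $l=\lfloor x/h\rfloor$ proves (ii).

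(iii) We have

$$\Delta_iU(t)=\sum_{l\le s:\ (s-l)h<t}y(l)\,P\{X_i\ge t-(s-l)h\},$$

and similarly for $F$. This gives (5) and the stated limit. It also shows that $\Delta_iU$ is nonincreasing for $t>sh$. Admissibility now follows from (4) and (5). Q.E.D.

**Theorem 1:** For arbitrary life distributions the following are equivalent.

(a) Some rule imitates $F$ at cost at most $C$.

(b) The newcomer is superfluous for every catalog containing $S$.

(c) The newcomer is superfluous for every catalog obtained by adding to $S$ finitely many categories with constant lives.

Proof: The optimal cost for a larger catalog is admissible for $S$. So (a) implies (b) by Proposition 1. Clearly (b) implies (c).

Suppose (a) fails. By Propositions 2 and 3(ii), $z(h,N)>C$ for some $h,N$. Take the function of Proposition 3(iii) with $s=N$, and multiply it by $1-\epsilon$ for a small $\epsilon>0$. This gives a left-continuous step function $U$, with jumps only at $0,h,\dots,Nh$, such that

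$$\Delta_iU\le(1-\epsilon)C_i\ \text{ for all } i,\qquad \Delta_FU(t_0)>C\ \text{ for some } t_0>0.$$

We shall build $U$ into the optimal cost for a larger catalog.

Let $A(t)=\max_x[U(x+t)-U(x)]$. This function vanishes for $t\le0$, and is nondecreasing and subadditive on $(0,\infty)$. It is constant on each interval $((k-1)h,kh]$ and on $(Nh,\infty)$. If $x$ attains the maximum at $t$, then $\Delta_iA(t)\le\Delta_iU(x+t)$. So $A$ is admissible.

Put $W(t)=A(t)+U(t-\tau)$, where $\tau\ge2Nh$ is a multiple of $h$. For $t>\tau$,

$$\Delta_iA(t)\le A(\infty)\,P\{X_i\ge\tau-Nh\},$$

which is at most $\epsilon C_i$ if $\tau$ is large. For such $\tau$, $W$ is admissible.

Also, $W(u+w)-W(w)\le W(u)$ for $0<u\le w$. If $u+w\le\tau$, this is the subadditivity of $A$. Otherwise $w>Nh$, so the left side is an increment of $U$ over a length $u$, and is at most $A(u)$.

Now add categories with constant life $kh$ and price $W(kh)>0$ for $k=1,\dots,k_0$, where $k_0h\ge\tau+t_0$. Let $V^*$ be the new optimal cost. By subadditivity $W$ remains admissible, so $W\le V^*$. Buying a single spare shows that $V^*\le W$ on $(0,k_0h]$. Hence

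$$\Delta_FV^*(\tau+t_0)=\Delta_FW(\tau+t_0)\ge\Delta_FU(t_0)>C,$$

and (c) fails. Q.E.D.

Remark: The duality behind Theorem 1 is of a familiar kind. Compare the fact that a strategy which is never a best reply is dominated by a mixed strategy [6], and the description of stopping distributions by excessive functions [7]. The criterion it yields involves all admissible functions. The point of the next section is that the single function $V$ can be enough.

## 2. Monotone Failure Rates

We use the usual definitions [2]. A distribution $F$ has *increasing failure rate* (IFR) if $\log\bar F$ is concave on $\{x\ge0:\bar F(x)>0\}$. It has *decreasing failure rate* (DFR) if $\log\bar F$ is finite and convex on $[0,\infty)$. Exponential lives are both IFR and DFR, their mixtures are DFR, and constant lives are IFR.

**Theorem 2:** If every $F_i$ is DFR and $F$ is IFR, then $p(F)=q(F)$. Thus such a newcomer is superfluous for $S$ if and only if it can be imitated at cost at most $C$. In that case it is superfluous for every catalog containing $S$, whatever the lives of the added categories.

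Proof: We must show that $q(F)\le p(F)$, and may assume $p(F)<\infty$. Suppose first that $\log\bar F$ is strictly concave where it is finite. Fix $0<h\le b$ and put

$$N=\lfloor b/h\rfloor,\qquad v=V(2b),\qquad\omega=\max_iF_i(h),\qquad\gamma=1-\omega v/c.$$

Take $h$ small enough that $\gamma>0$. Each $\bar F_i$ is continuous and convex on $[0,\infty)$, so $X_i$ falls in any given interval of length $h$ with probability at most $\omega$.

Let $m$ be the solution in Proposition 3(i). Let $s$ be the first index with $m(s)=0$, or $s=N$ if there is none. Then $s\ge1$. We claim that

$$K(l)>f(l),\qquad s<l\le N. \tag{6}$$

There is nothing to prove if $s=N$. Otherwise consider

$$B(l)=\sum_i\sum_{k<s}m_i(k)a_i(l-k),\qquad l\ge s-1.$$

This sequence is positive, and it is log-convex because sums of log-convex sequences are log-convex. Since $m(s-1)>0$ and $m(s)=0$,

$$B(s-1)=f(s-1),\qquad B(s)=K(s)\ge f(s).$$

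Let $l>s$. If $f(l)=0$, then $B(l)>f(l)$. If $f(l)>0$, then $\log B-\log f$ is strictly convex on $\{s-1,\dots,l\}$, zero at $s-1$ and nonnegative at $s$. It is therefore positive at $l$. As $K\ge B$, (6) follows.

Let $y$ be optimal in (4). By complementary slackness and (6), $y$ vanishes beyond $s$. Also, for each $k<s$ some $m_i(k)$ is positive, and for that $i$,

$$\sum_{l\ge k}a_i(l-k)y(l)=C_i. \tag{7}$$

Thus $y$, read backwards from $s$, nearly solves the optimality equation.

To make this precise, let $U$ be as in Proposition 3(iii). Since $U\le V$, we have $\sum_ly(l)=U((s+1)h)\le v$. By (5) and (7), for every $t\in(h,(s+1)h]$ some $i$ has

$$\Delta_iU(t)\ge C_i-\omega v\ge\gamma C_i.$$

Proposition 1 now gives

$$\gamma V(t-h)\le U(t)\le V(t),\qquad t\le(s+1)h. \tag{8}$$

Next, if $h<t\le2b$ and $i$ is optimal at $t-h$, then

$$V(t)-V(t-h)\le E[V(t-X_i)-V(t-h-X_i)]\le\omega v. \tag{9}$$

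The last inequality holds because the measure $dV$ has mass at most $v$ on $[0,t)$, and any fixed point lies in $[t-h-X_i,\,t-X_i]$ with probability at most $\omega$.

For $sh<t\le(s+1)h$, (8) and (9) yield

$$\Delta_FU(t)\le V(t)-\gamma EV(t-h-X)\le\omega v+\Delta_FV(t-h)+(1-\gamma)v.$$

Letting $t\downarrow sh$ we obtain

$$z(h,N)\le p(F)+\omega v(1+v/c).$$

For fixed $b$ the last term tends to $0$ with $h$. Choose $b_j\to\infty$, and then $h_j\to0$ so fast that this term tends to $0$. Propositions 3(ii) and 2 give an imitation of cost at most $p(F)$.

For a general IFR distribution put $\bar F_\epsilon(x)=\bar F(x)e^{-\epsilon x^2}$. The case just treated applies to $F_\epsilon$. Since $F_\epsilon$ is stochastically smaller than $F$, it has an imitation of cost at most $p(F_\epsilon)\le p(F)$. Let $\epsilon\to0$ and apply Proposition 2 with $h_j=0$.

The remaining assertions follow from Proposition 1(iii) and Theorem 1. Q.E.D.

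When the supremum defining $p(F)$ is attained, a cheapest imitation acts as if it had a mission of one particular length, and abandons that mission at random.

**Corollary 1:** Under the assumptions of Theorem 2, suppose $p(F)=\Delta_FV(t^*)$. Then, with probability one, a cheapest imitation buys only at elapsed times $x<t^*$, and buys a category that is optimal in (1) at $t^*-x$. Moreover $P\{T>x\}=\bar F(x)$ for $x<t^*$.

Proof: By Theorem 2 there is equality throughout

$$\Delta_FV(t^*)\le V(t^*)-EV(t^*-T)=E\sum_{k=1}^M\Delta_{I_k}V(t^*-T_{k-1})\le E\sum_{k=1}^MC_{I_k}.$$

Equality in the last step gives the first assertion.

Next, $V$ is strictly increasing on $[0,\infty)$. Indeed, if $0<t'<t$ and $i$ is optimal at $t$, then

$$V(t)-V(t')\ge E[V(t-X_i)-V(t'-X_i)]\ge cP\{t'\le X_i<t\}>0,$$

since a DFR survival function is strictly decreasing. Couple $X$ and $T$ so that $X\le T$. Equality in the first step then forces $\min(T,t^*)=\min(X,t^*)$ with probability one. Q.E.D.

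## 3. Other Failure Rates

We first show that the assumption on the newcomer cannot be weakened, even for the simplest catalogs.

**Theorem 3:** Let $F$ have finite mean. Then $p(F)=q(F)$ for every catalog consisting of one exponential category if and only if $F$ is IFR.

Proof: Sufficiency is contained in Theorem 2. For necessity, take one category with price $1$ and rate $\mu$, so that $V(t)=1+\mu t$ for $t>0$. Put

$$\phi(x)=e^{\mu x}\bar F(x),\qquad\phi^*(x)=\sup_{0\le u\le x}\phi(u).$$

Since $\Delta_FV(t)=P\{X\ge t\}+\mu E\min(X,t)$,

$$p(F)=\sup_{t\ge0}\ \mu\int_0^\infty e^{-\mu x}\phi(\min(x,t))\,dx<\infty. \tag{10}$$

Any rule has cost $\mu ET$ by Wald's identity, and $e^{\mu x}P\{T>x\}$ is nondecreasing by lack of memory. Hence

$$q(F)\ge\mu\int_0^\infty e^{-\mu x}\phi^*(x)\,dx. \tag{11}$$

Suppose $F$ is not IFR. Let $\sigma(u,w)\ge0$ be the slope of the chord of $-\log\bar F$ over $[u,w]$. There are $0<x_1<x_2$, with $\bar F(x_2)>0$, such that

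$$\mu_1:=\sup_{0\le u<x_1}\sigma(u,x_1)>\sigma(x_1,x_2).$$

The number $\mu_0=\sup_{0\le u\le x_1}\sigma(u,x_2)$ is finite. For $u<x_1$, the slope $\sigma(u,x_2)$ is an average of $\sigma(u,x_1)$ and $\sigma(x_1,x_2)$, with weight at least $(x_2-x_1)/x_2$ on the latter. So $\mu_0<\mu_1$.

Choose $\mu\in(\mu_0,\mu_1)$. Then

$$\phi(x_1)<\phi^*(x_1)<\phi(x_2).$$

Choose $\delta\in(0,x_2-x_1)$ with $e^{\mu\delta}\phi(x_1)<\phi^*(x_1)$, and note that $\phi\le e^{\mu\delta}\phi(x_1)$ on $[x_1,x_1+\delta]$.

The difference $\phi^*(x)-\phi(\min(x,t))$ is always nonnegative. If $t\ge x_1+\delta$, it is at least $\phi^*(x_1)-e^{\mu\delta}\phi(x_1)$ on $[x_1,x_1+\delta]$. If $t<x_1+\delta$, it is at least $\phi(x_2)-\phi^*(x_1)$ on $[x_2,\infty)$. Both bounds are positive and independent of $t$, so (10) and (11) give $q(F)>p(F)$. Q.E.D.

By Theorem 1, every non-IFR life with finite mean can therefore be superfluous, at a suitable price, for an exponential catalog, and yet be needed after more competitors are added.

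We next drop the assumption on the catalog. Recall that $F$ is *new better than used* (NBU) if $\bar F(x+u)\le\bar F(x)\bar F(u)$ for $x,u\ge0$. Every IFR distribution is NBU [2].

**Theorem 4:** If $F$ is NBU, then $q(F)\le2p(F)$ for every catalog. The constant $2$ cannot be reduced, even if $F$ is exponential and all lives in the catalog are constant.

Proof: We have $p(F)\ge c>0$, and may assume $p(F)<\infty$. Let $Z_k$ be the sum of $k$ independent lives with distribution $F$, independent of $X$. For the catalog consisting of $F$ alone at price $1$, the optimal cost is $\sum_{k\ge0}P\{Z_k<t\}$. The function $V/p(F)$ is admissible for that catalog, so it is at most this sum.

One way to imitate $F$ is to draw $X$ by randomization and follow an optimal policy for a mission of length $X$. Therefore

$$q(F)\le EV(X)\le p(F)\sum_{k\ge0}E\bar F(Z_k)\le p(F)\sum_{k\ge0}[E\bar F(X)]^k\le2p(F),$$

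where we used $E\bar F(X)\le\frac12$.

For the second assertion let $\bar F(x)=(1-\delta)^x$, with $0<\delta<1$. Let the catalog offer constant lives $k=1,\dots,N-1$ at prices $1+(k-1)\delta$, and constant life $2N$ at price $1+(N-1)\delta$.

Any two of the short spares can be traded for a single spare that lasts at least as long and costs no more. So some optimal plan uses at most one short spare. It follows that $V$ is a step function whose jumps at $0,1,2,\dots$ have period $2N$. In each period there is a jump of $1$, then $N-1$ jumps of $\delta$, then $N$ zeros.

In $\Delta_FV(t)$ a jump at $k<t$ receives the weight $(1-\delta)^{t-k}$. Since $(1-\delta)+\delta=1$, the jumps of the current period contribute at most $1$. Those of the $j$th preceding period contribute at most $(1-\delta)^{Nj}$. Hence

$$p(F)\le[1-(1-\delta)^N]^{-1}.$$

With constant lives, every realization of a rule pays at least $V(T)$. So

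$$q(F)\ge EV(X)\ge1+\delta\sum_{k=1}^{N-1}(1-\delta)^k=2-\delta-(1-\delta)^N.$$

Let $N\to\infty$ and then $\delta\to0$. Q.E.D.

## 4. Exponential Case

Suppose category $i$ is exponential with rate $\lambda_i$, and put $r_i=\lambda_iC_i$. We use the following result from [4, Theorem 1 and its proof]. After discarding unneeded categories and numbering the rest $1,\dots,n$, there are times

$$0=t_0<t_1<\dots<t_{n-1}<t_n=\infty$$

such that category $k$ is optimal, and $V$ has slope $r_k$, on $(t_{k-1},t_k)$. Moreover $r_1>\dots>r_n$, $V$ is continuous on $(0,\infty)$, and $V(0+)=C_1$.

In this section $S$ is this reduced catalog. Put

$$H_k(\lambda)=r_1-\lambda C_1-\sum_{l<k}(r_l-r_{l+1})e^{\lambda t_l}.$$

**Theorem 5:** Let $F$ be exponential with rate $\lambda$. Then $\lambda_1>\dots>\lambda_n$, and

$$q(F)=p(F)=\begin{cases}C_1,&\lambda\ge\lambda_1,\\[2pt] [\,r_k-e^{-\lambda t_k}H_k(\lambda)\,]/\lambda,&\lambda_{k+1}\le\lambda\le\lambda_k,\\[2pt] r_n/\lambda,&\lambda\le\lambda_n.\end{cases}$$

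If $\lambda_{k+1}<\lambda<\lambda_k$, every cheapest imitation buys each of the categories $1,\dots,k+1$ with positive probability. At the price $p(F)$ the newcomer is then superfluous, but it ceases to be so if any one of these categories is withdrawn.

Proof: For $t>0$ let

$$G(t)=\Delta_FV(t)=C_1e^{-\lambda t}+\int_0^te^{-\lambda(t-u)}V'(u)\,du.$$

On $(t_{k-1},t_k)$, direct calculation gives

$$G'(t)=r_k-\lambda G(t)=e^{-\lambda t}H_k(\lambda). \tag{12}$$

When $\lambda=\lambda_k$, $G$ equals $C_k$ on this interval, so $H_k(\lambda_k)=0$. Each $H_k$ is strictly decreasing and $H_{k+1}<H_k$, so $\lambda_{k+1}<\lambda_k$.

It also follows that $G$ strictly increases on the intervals with $\lambda_k>\lambda$ and strictly decreases on those with $\lambda_k<\lambda$. Its supremum in the three cases is thus $G(0+)$, $G(t_k)$ and $G(\infty)$. The formula now follows from (12) and Theorem 2. Taking $\lambda=\lambda_i$ shows further that category $i$ is not optimal outside $[t_{i-1},t_i]$.

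Now let $\lambda_{k+1}<\lambda<\lambda_k$, and apply Corollary 1 with $t^*=t_k$. Suppose a cheapest imitation never buys some category $l\le k$. Then it buys nothing during $(t_k-t_l,\,t_k-t_{l-1})$. On that interval $P\{T>x\}$ is a linear combination of the functions $e^{-\lambda_ix}$, so it cannot equal $e^{-\lambda x}$. This contradicts Corollary 1.

Suppose instead that it never buys category $k+1$. Then it buys only categories $1,\dots,k$, and nothing after $t_k$. Hence $P\{T>x\}\le e^{-\lambda_k(x-t_k)}$ for $x\ge t_k$. This is less than $e^{-\lambda x}$ for large $x$, again a contradiction.

Finally, if the newcomer remained superfluous after one of these categories was withdrawn, Theorem 2 would provide a cheapest imitation that avoids that category. Q.E.D.

For example, let $(\lambda_1,C_1)=(3,1)$ and $(\lambda_2,C_2)=(1,2)$, so that $t_1=\log2$. A newcomer of rate $2$ has $p(F)=11/8$. The following rule imitates it.

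- With probability $1/4$, use one spare of category 2 and quit.
- Otherwise start with category 1. At a failure at time $x<\log2$, buy another spare of category 1 with probability $(4-2e^x)/(12-3e^x)$. In all other cases quit.

A category 1 spare is in use at time $x\le\log2$ with probability $e^{-2x}-\frac14e^{-x}$. Therefore

$$P\{T>x\}=\begin{cases}e^{-2x},&x\le\log2,\\ e^{-2x}+e^{-x}\left(e^{-x}-\tfrac12\right)^2,&x\ge\log2,\end{cases}$$

and the cost is

$$\frac24+\frac34+\int_0^{\log2}\left(e^{-2x}-\tfrac12e^{-x}\right)dx=\frac{11}8.$$

Category 1 alone makes this newcomer superfluous only for $C\ge3/2$, and category 2 alone only for $C\ge2$.

Remark 1: For $n=1$ the formula reads $q(F)=\max(C_1,\lambda_1C_1/\lambda)$. The imitations are a single spare and the classical geometric sum of exponentials. At any higher price, Proposition 1(i) shows that the newcomer is never optimal in any catalog containing category 1. This one-category case gives Proposition 2 of [4] and the conjecture proved by Smith [8].

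Remark 2: Reduced catalogs of every size exist. To enlarge one, add a category with rate $\lambda<\lambda_n$ and price slightly below $r_n/\lambda$. Its function $G$ first reaches that price after $t_{n-1}$, so all the earlier intervals survive. By Theorem 5, therefore, no test that examines a bounded number of competitors at a time can identify all superfluous exponential categories.

## 5. Finite Supplies, Discounting and Random Termination

Because an imitation ignores the mission length, it can be used in other models. Let $D$ be nonnegative and nonincreasing, and suppose a purchase at time $x$ is charged $D(x)$ times its price. A fixed mission corresponds to $D(x)=1\{x<t\}$, and discounting multiplies this by $e^{-\alpha x}$. An independent termination time, unknown until it occurs, corresponds to taking $D$ to be its survival function.

**Theorem 6:** Suppose the categories of $S$ are in unlimited supply. Other categories, with arbitrary lives and with finite or infinite supplies, may also be available. If $C\ge q(F)$, where $q$ is computed from $S$, then the newcomer does not lower the least expected charge for any $D$. In particular this holds if the lives in $S$ are DFR and the newcomer is IFR and superfluous for $S$.

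Proof: Given a policy, run a simulated copy of it. When it calls for a spare other than the newcomer, buy that spare and report its true life. When it calls for the newcomer, carry out a cheapest imitation, and report a life $X\le T$ drawn according to a coupling in which $X$ has distribution $F$.

The simulated history has the same law as under the original policy. No extra spares in limited supply are used, and real time is never behind simulated time. The total price paid in an imitation is independent of the preceding history and has mean at most $C$. Since $D$ is nonincreasing, the expected charge does not increase. Q.E.D.

**Corollary 2:** Let all lives be exponential. If the newcomer is superfluous when costs are discounted at rate $\alpha\ge0$, then it is superfluous at every higher discount rate.

Proof: Let $W$ be the undiscounted optimal cost when every failure rate is raised by $\alpha$, and put

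$$V_\alpha(t)=\int_{[0,t)}e^{-\alpha(t-u)}\,dW(u).$$

By Fubini's theorem,

$$V_\alpha(t)-\int_0^tV_\alpha(t-x)\lambda e^{-(\lambda+\alpha)x}\,dx=\int_{[0,t)}e^{-(\lambda+\alpha)(t-u)}\,dW(u).$$

Hence $V_\alpha$ solves the discounted optimality equation of [4, Section 4]. That equation is a contraction on bounded intervals, so $V_\alpha$ is the discounted optimal cost.

The map $W\mapsto V_\alpha$ is one-to-one. Thus being superfluous at discount rate $\alpha$ is the same as being superfluous without discounting after all failure rates, including the newcomer's, are raised by $\alpha$.

By Theorems 2 and 6, the newcomer remains superfluous in the model with raised rates when that model is discounted at any rate $\beta>0$. By the same equivalence, it is superfluous in the original model at discount rate $\alpha+\beta$. Q.E.D.
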